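# The time needed to train linear Graph Neural Networks to near-minimal energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patel, Savostianov and Schaub proved that gradient flow trains a linear Graph Neural Network (GNN) at an exponential rate. Under a different, label-dependent initialization, they also proved that it finds weights of minimal energy. We determine how far these guarantees can be combined. No initialization chosen without the labels reaches minimal energy for all normalized labels, whatever the graph and the widths. If an excess energy $\delta$ is allowed, the optimal worst-case training time with $H\ge2$ layers has order $\delta^{-(H-1)/4}$ when the labels or the aggregated features are one-dimensional, and order $\delta^{-(H-1)/2}$ otherwise. For $H=1$ it has order $\log(1/\delta)$. The lower bounds come from two topological obstructions. For scalar labels, we show that the graph enters the optimal time through the largest singular value of the aggregated features. If these features also have rank one, we find the optimal time exactly.

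## 1 Introduction

The training loss of a neural network usually has a continuum of global minima. The initialization decides which of them is found and how long the search takes. Linear networks allow both effects to be studied rigorously, while keeping the non-convexity caused by depth.

For node regression with linear GNNs, Patel, Savostianov and Schaub [1] treat the two effects separately. Their Theorem 3.1 gives exponential convergence from a zero first layer and sufficiently large later layers. Their Theorem 4.4 gives convergence to a minimizer of least *energy*, the sum of the squared weights. The latter requires a balanced initialization whose loss is already small, a restriction that they point out themselves. This suggests three questions. Can one initialization reach minimal energy for all labels? If not, how much time does nearly minimal energy cost? How does this cost depend on the graph?

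**Background and related works.** Xu et al. [2] gave an earlier convergence analysis of linear GNNs. For deep linear networks, a basic tool is the conservation of the imbalance between adjacent layers [3]. Wu, Wang and Ma [4] used it to prove convergence for every target when one outer layer is zero and the others are identities. Min, Vidal and Mallada [5] extended this to general patterns of imbalance. If the identities are scaled by $\varepsilon$, these results bound the training time by $O(\varepsilon^{-2H})$. Their rate is optimal when targets arbitrarily close to the initial prediction are allowed [6]. The shorter scale $\varepsilon^{1-H}$ is known for the escape from the origin in decoupled dynamics [7] and with one output [8].

Known lower bounds concern particular initializations. Bartlett, Helmbold and Long [9] show that the identity initialization can fail. Shamir [10] proves exponential running time in the depth for standard initializations at width one, and Hu, Xiao and Pennington [11] treat narrow Gaussian networks. We take from [10] the idea that a nearly balanced scalar network must approach the origin in order to change sign. For diagonal networks, the distance to the minimal-norm solution has been studied as a function of the scale of a prescribed initialization [12, 13]. To our knowledge, the optimal relation between time and energy over *all* initializations has not been determined before.

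**Contributions.** The initialization may depend on the graph, the features and the labeled node set, but not on the label values.

- We prove that excess energy at most $\delta$ forces a training time of order $\delta^{-(H-1)/4}$ or $\delta^{-(H-1)/2}$, depending on the dimensions. The bounds hold for every graph, width and initialization. Excess zero is impossible.
- We prove matching upper bounds. For normalized targets, this improves the time $\varepsilon^{-2H}$ above to $\varepsilon^{1-H}$, with any number of outputs and without whitening or spectral gaps.
- For scalar labels, we show that a zero first layer is slower than the optimum by the squared condition number of the aggregated features, up to a factor depending only on $H$.
- For scalar labels and features of rank one, we find an exactly optimal initialization. Any fixed excess energy then costs time exponential in the depth, at every width.

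The first three statements are given here for $H\ge2$. For $H=1$, the powers in the first two become logarithms.

**Outline.** Section 2 defines the problem and collects matrix estimates. Section 3 proves the upper bound, and Section 4 proves the lower bound and the main theorem. Section 5 treats scalar labels.

## 2 Preliminaries and problem setup

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm of a vector or of a collection of matrices.

### 2.1 Graphs and Graph Neural Networks

**Data and model.** Let $S$ be a shift operator of a graph on $n$ nodes, and let $X\in\mathbb R^{d_x\times n}$ contain the node features. Labels $Y\in\mathbb R^{d_y\times\bar n}$ are given on a set $\mathcal I$ of $\bar n$ nodes. A linear GNN with $H\ge1$ layers has $N=H+1$ weight matrices $\mathbf W=(W_1,\dots,W_N)$. Its prediction on $\mathcal I$ is $PZ$, where
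$$P=W_N\cdots W_1,\qquad Z=(XS^H)_{*\mathcal I}.$$
Let $\sigma_1\ge\dots\ge\sigma_k>0$ be the non-zero singular values of $Z$, and put $q=\min\{d_y,k\}$.

**Assumption.** The matrix $Z$ is non-zero, and every hidden dimension is at least $q$.

With $m=\bar nd_y$, the loss $\frac1m\|PZ-Y\|_F^2$ exceeds its minimum by $\frac1m\|(P-\Theta)Z\|_F^2$. We call $\Theta=YZ^\dagger$ the *target*.

The restriction of $W_1$ to $\operatorname{range}(Z)^\perp$ is constant under gradient flow. It affects neither the loss nor the other weights, and it only adds energy. We therefore set it to zero and identify $\operatorname{range}(Z)$ with $\mathbb R^k$ through the left singular vectors. Every $\Theta\in\mathbb R^{d_y\times k}$ is then a possible target, and the excess loss is
$$L_\Theta(\mathbf W)=\tfrac12\|(P-\Theta)\Sigma^{1/2}\|_F^2,\qquad \Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_k),\qquad \lambda_i=2\sigma_i^2/m.$$

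**Gradient flow.** With $R=(\Theta-P)\Sigma$, the flow is
$$\dot W_\ell=(W_N\cdots W_{\ell+1})^\top R\,(W_{\ell-1}\cdots W_1)^\top, \tag{2.1}$$
and
$$2\lambda_kL_\Theta\le\|R\|_F^2\le2\lambda_1L_\Theta. \tag{2.2}$$
By (2.1), the imbalances $D_\ell=W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top$ are conserved [3]. We write $\Delta=\sum_{\ell=1}^H\|D_\ell\|$.

**Energy and time.** The energy is $\mathcal E(\mathbf W)=\sum_\ell\|W_\ell\|_F^2$. Its minimum subject to $P=\Theta$ is [1, Section 4]
$$\mathcal E_{\min}(\Theta)=N\sum_i\sigma_i(\Theta)^{2/N}.$$
We normalize the labels so that $\Theta$ lies on the sphere $\mathbb S=\{\Theta:\|\Theta\|_F=1\}$, and we fix an accuracy $\eta\in(0,1)$.

**Definition 2.1.** An initialization $\mathbf W(0)$ is *$\delta$-efficient* if, for every $\Theta\in\mathbb S$, the flow converges to a global minimizer of energy at most $\mathcal E_{\min}(\Theta)+\delta$. Its *training time* is
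$$T_\eta(\mathbf W(0))=\inf\{t\ge0: L_\Theta(\mathbf W(t))\le\eta L_\Theta(\mathbf 0)\text{ for all }\Theta\in\mathbb S\},$$
where $\mathbf 0$ is the zero network and $\mathbf W(t)$ is the flow for $\Theta$. Let $T^*_\eta(\delta)$ be the infimum of the training time over all $\delta$-efficient initializations, with $\inf\emptyset=\infty$.

### 2.2 Preliminaries on matrix theory

The first lemma is a form of the familiar fact that a nearly balanced network with a small product has small layers.

**Lemma 2.2.** *Every network satisfies $\max_\ell\|W_\ell\|^2\le\|P\|^{2/N}+2\Delta$.*

*Proof.* The squared norms of adjacent layers differ by at most $\|D_\ell\|$. It thus suffices to prove $\|W_1\|^2\le\|P\|^{2/N}+\Delta$, and we may assume $\|W_1\|^2>\Delta$.

Let $x_0$ be a top right singular vector of $W_1$. Define unit vectors $x_\ell$ and numbers $p_\ell\ge0$ by $W_\ell x_{\ell-1}=p_\ell x_\ell$. Then
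$$p_{\ell+1}^2=|W_\ell^\top x_\ell|^2+x_\ell^\top D_\ell x_\ell\ge p_\ell^2-\|D_\ell\|.$$
Hence every $p_\ell^2$ is at least $\|W_1\|^2-\Delta$. The claim follows from $\prod_\ell p_\ell\le\|P\|$. ∎

Since the loss is non-increasing, the trajectories from a fixed initialization stay in one compact set for all $\Theta\in\mathbb S$. They therefore exist for all times and are continuous in $(t,\Theta)$.

The next lemma shows that the excess energy controls the imbalance, most strongly in directions that carry no signal.

**Lemma 2.3.** *Suppose $P=uv^\top$ for unit vectors $u,v$, and $\mathcal E(\mathbf W)\le N+\delta$. Put $f_\ell=W_\ell\cdots W_1v$. Then*

1. *$\Delta\le4\sqrt{N\delta}+2\delta$;*
2. *$|z^\top D_\ell z|\le\delta$ for every unit vector $z\perp f_\ell$.*

*Proof.* Let $f_0=v$, $x_\ell=f_\ell/|f_\ell|$, $p_\ell=|f_\ell|/|f_{\ell-1}|$ and $Q_\ell=W_\ell-x_\ell x_{\ell-1}^\top$. Since $\prod p_\ell=1$, the AM–GM inequality gives
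$$\sum_\ell\|Q_\ell\|_F^2=\mathcal E(\mathbf W)-2\sum_\ell p_\ell+N\le\delta.$$
Comparing both Gram matrices in $D_\ell$ with $x_\ell x_\ell^\top$ yields
$$\|D_\ell\|\le2\|Q_\ell\|+\|Q_\ell\|^2+2\|Q_{\ell+1}\|+\|Q_{\ell+1}\|^2.$$
Summation and the Cauchy–Schwarz inequality prove the first claim. For $z\perp x_\ell$ we have $z^\top D_\ell z=|Q_{\ell+1}z|^2-|Q_\ell^\top z|^2$, which proves the second. ∎

For a smooth function $\varphi$, write $\varphi[x,y]=(\varphi(x)-\varphi(y))/(x-y)$, with $\varphi[x,x]=\varphi'(x)$.

**Lemma 2.4** (Daleckii–Krein; [14, Theorem V.3.3]). *Let $\varphi:\mathbb R\to\mathbb R$ be smooth and let $M(t)$ be a smooth path of symmetric matrices. If $\xi,\xi'$ are eigenvectors of $M(t)$ with eigenvalues $x,x'$, then*
$$\xi^\top\Big(\frac d{dt}\varphi(M)\Big)\xi'=\varphi[x,x']\;\xi^\top\dot M\xi'.$$

## 3 Convergence analysis of gradient flow training

This section analyzes a rescaled form of the initialization in [4] and [1, Remark 3.3]. We use $q$ units in each hidden layer. All weights incident to other units are set to zero, and they stay zero by (2.1). If $d_y\le k$, let $\mathbf W^\varepsilon$ be given by
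$$W_1=0,\qquad W_2=\dots=W_N=\varepsilon I_q.$$
If $d_y>k$, take instead $W_N=0$ and $W_1=\dots=W_H=\varepsilon I_q$. Put
$$b(a)=\sqrt{\varepsilon^2+a^2},\qquad s(a)=a\,b(a)^H,\qquad \tau_H(\varepsilon)=\begin{cases}\log(2/\varepsilon),&H=1,\\ \varepsilon^{1-H},&H\ge2.\end{cases}$$

**Theorem 3.1.** *Let $0<\varepsilon\le1/\sqrt2$. For every $\Theta\in\mathbb S$, the flow from $\mathbf W^\varepsilon$ satisfies*
$$\int_0^\infty L_\Theta(\mathbf W(t))\,dt\le C\,\tau_H(\varepsilon), \tag{3.1}$$
*where $C$ depends only on $H$, $d_y$ and $\Sigma$. In particular, $T_\eta(\mathbf W^\varepsilon)\le2C\tau_H(\varepsilon)/(\eta\lambda_k)$. The initialization $\mathbf W^\varepsilon$ is $qH\varepsilon^2$-efficient. If $q=1$, it is $H\varepsilon^4$-efficient.*

The proof uses a uniform bound on the length of gradient trajectories.

**Theorem 3.2** (D'Acunto and Kurdyka [15]). *A gradient trajectory of a polynomial of degree $d$ in $p$ variables that is contained in a ball of radius $r$ has length at most $rA(p,d)$, where $A(p,d)$ depends only on $p$ and $d$.*

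*Proof of Theorem 3.1.* We construct a matrix $\Psi$ of size $O(\tau_H(\varepsilon))$ whose velocity is positively correlated with $R$, and then integrate by parts. This matrix plays the role of the mirror map for diagonal networks [12], although we only obtain an inequality.

Assume $d_y\le k$. In the other case, transposing the layers and reversing their order gives (2.1) with $R^\top$ in place of $R$, and the same steps apply.

*Step 1: dynamics of the product.* Conservation gives $D_1=\varepsilon^2I$ and $D_\ell=0$ for $\ell\ge2$. At a fixed time, take a singular value decomposition $W_1=U_1[\operatorname{diag}(a_i),0]V^\top$, and put $a_j=0$ for $j>q$ and $b_i=b(a_i)$. Inductively, $W_\ell=U_\ell\operatorname{diag}(b_i)U_{\ell-1}^\top$ for $\ell\ge2$, with $U_\ell$ orthogonal.

Thus $P$ has singular values $s(a_i)$. Its singular vectors $u_i,v_j$ are the columns of $U_N$ and $V$. By (2.1), $u_i^\top\dot Pv_j=K_{ij}\,u_i^\top Rv_j$, where
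$$K_{ij}=b_i^{2H}+a_j^2\sum_{\ell=2}^Nb_i^{2(N-\ell)}b_j^{2(\ell-2)}=\frac{s(a_i)^2-s(a_j)^2}{a_i^2-a_j^2}=s[a_i,a_j]\,s[a_i,-a_j].$$
The last expression remains valid for $a_i=a_j$ by continuity. It is symmetric in its two arguments and even in each.

*Step 2: the correlation inequality.* For a matrix $M$, let $\widehat M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. The matrix $\widehat P$ has an orthonormal eigenbasis consisting of the vectors $(u_i,\pm v_i)/\sqrt2$, with eigenvalues $s(\pm a_i)$, and the vectors $(0,v_j)$ for $j>q$, with eigenvalue zero. For two basis vectors $\xi,\xi'$ with eigenvalues $s(a),s(a')$, Step 1 gives
$$\xi^\top\dot{\widehat P}\xi'=s[a,a']\,s[a,-a']\;\xi^\top\widehat R\xi'.$$
Define
$$\psi(a)=\int_0^ab(x)^{-H}dx,\qquad\Psi=(\psi\circ s^{-1})(\widehat P).$$
The function $\psi\circ s^{-1}$ is smooth because $s'>0$. Lemma 2.4 yields
$$\xi^\top\dot\Psi\xi'=\psi[a,a']\,s[a,-a']\;\xi^\top\widehat R\xi'.$$

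We claim that the multiplier is at least $1/2$. By symmetry, oddness and continuity, it suffices to consider $|a'|<a$. Then $\psi[a,a']\ge b(a)^{-H}$. Moreover,
$$s[a,-a']=\frac{s(a)+s(a')}{a+a'}\ge\frac{b(a)^H}{2}.$$
Indeed, for $a'\ge0$ the quotient is at least $s(a)/(2a)$, and for $a'<0$ we have $s(a')\ge a'b(a)^H$. Summing over the basis and using (2.2), we obtain
$$\langle\widehat R,\dot\Psi\rangle\ge\tfrac12\|\widehat R\|_F^2\ge2\lambda_kL_\Theta. \tag{3.2}$$

*Step 3: integration.* Since $L_\Theta\le\lambda_1/2$, we have $a_i^N\le\|P\|\le1+\sigma_1/\sigma_k=:a_*^N$. The trajectory therefore lies in a ball that is independent of $\varepsilon$ and $\Theta$. By Theorem 3.2, its length is uniformly bounded. As $R$ is Lipschitz in the weights on this ball, $\int_0^\infty\|\dot R\|_F\,dt$ is uniformly bounded too.

We have $\Psi(0)=0$ and $\|\Psi\|_F\le\sqrt{2q}\,\psi(a_*)$. Integrating (3.2) by parts gives
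$$2\lambda_k\int_0^TL_\Theta\,dt\le2\sqrt q\,\psi(a_*)\Big(\|R(T)\|_F+\int_0^T\|\dot R\|_F\,dt\Big).$$
Since $\psi(a_*)=O(\tau_H(\varepsilon))$, this proves (3.1). The time bound follows because the loss is non-increasing and $L_\Theta(\mathbf 0)\ge\lambda_k/2$.

*Step 4: energy of the limit.* The trajectory has finite length, so it converges. By (3.1), the limit has $P=\Theta$. There $a_i^N\le s(a_i)=\sigma_i(\Theta)$, and hence
$$\mathcal E=N\sum_ia_i^2+qH\varepsilon^2\le\mathcal E_{\min}(\Theta)+qH\varepsilon^2.$$
If $q=1$, then $a_1b_1^H=1$, so $\frac12\le a_1^2\le1\le b_1^2$. Using $x-1-\log x\le(x-1)^2$ for $x\ge\frac12$, we get
$$\begin{aligned}\mathcal E-N&=(a_1^2-1-\log a_1^2)+H(b_1^2-1-\log b_1^2)\\&\le(1-a_1^2)^2+H(b_1^2-1)^2\le H\varepsilon^4.\end{aligned}$$
This proves both efficiency claims. ∎

**Remark 3.3.** The two orders of excess energy have different sources. An active channel wastes energy of order $\varepsilon^4$. A channel that the target does not use keeps its initial energy $H\varepsilon^2$.

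## 4 Limits of energy optimization in linear GNNs

We now show that no initialization improves on Theorem 3.1 by more than a constant factor. Put
$$\Delta_\delta=\begin{cases}4\sqrt{N\delta}+2\delta,&q=1,\\H\delta,&q\ge2,\end{cases}\qquad r_\eta=\Big(\frac{(1-\sqrt\eta)\,\sigma_k}{\|Z\|_F}\Big)^{1/N}.$$
The following is the main result.

**Theorem 4.1.** *No initialization is $0$-efficient. Whenever $\sqrt{2\Delta_\delta}<r_\eta$,*
$$T^*_\eta(\delta)\ge\frac m{2\sigma_1^2}\int_{\sqrt{2\Delta_\delta}}^{r_\eta}\frac{dr}{r^H}. \tag{4.1}$$
*As $\delta\to0$,*
$$T^*_\eta(\delta)\asymp\begin{cases}\log(1/\delta),&H=1,\\\delta^{-(H-1)/4},&H\ge2,\ q=1,\\\delta^{-(H-1)/2},&H\ge2,\ q\ge2.\end{cases} \tag{4.2}$$
*The implied constants depend only on $H$, $d_y$, $\Sigma$ and $\eta$.*

A single rank-one target only forces $\Delta=O(\sqrt\delta)$. The improvement for $q\ge2$ comes from a loop of such targets, along which the hidden signal returns with the opposite sign, as on a Möbius band.

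**Lemma 4.2.** *Every $\delta$-efficient initialization satisfies $\Delta\le\Delta_\delta$.*

*Proof.* For $q=1$, apply Lemma 2.3 to the limit of any trajectory.

Let $q\ge2$. For $\alpha\in[0,\pi]$, let $u_\alpha\in\mathbb R^{d_y}$ and $v_\alpha\in\mathbb R^k$ both have coordinates $(\cos\alpha,\sin\alpha,0,\dots,0)$. Put $\Theta_\alpha=u_\alpha v_\alpha^\top$, and let $\widetilde{\mathbf W}(\alpha)$ be the limit of the flow for this target.

We first prove that this limit is continuous in $\alpha$. The function $F(\mathbf W,\alpha)=L_{\Theta_\alpha}(\mathbf W)$ is real analytic. There are fixed rotation generators $\Omega,\Omega'$ with $\partial_\alpha\Theta_\alpha=\Omega\Theta_\alpha+\Theta_\alpha\Omega'$, so
$$\partial_\alpha F=\langle R,\Omega\Theta_\alpha+\Theta_\alpha\Omega'\rangle.$$
Replacing $\Theta_\alpha$ by $P$ in the second argument changes this by $O(F)$. Furthermore,
$$\langle R,\Omega P+P\Omega'\rangle=-\langle\nabla_{W_N}F,\Omega W_N\rangle-\langle\nabla_{W_1}F,W_1\Omega'\rangle.$$
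On a compact set containing all the trajectories, it follows that
$$|\partial_\alpha F|\le C\big(|\nabla_{\mathbf W}F|+F\big). \tag{4.3}$$

The Łojasiewicz inequality [16] states that, near a zero of a real analytic function $F$, one has $|\nabla F|\ge c|F|^\gamma$ for some $c>0$ and $\gamma\in(0,1)$. By compactness, one pair $(c,\gamma)$ works on our set wherever $F$ is small enough. As $\gamma<1$, (4.3) then gives $|\nabla_{\mathbf W}F|\ge c'F^\gamma$ wherever $F$ is small enough.

Once a trajectory is in this region, its remaining length is at most $F^{1-\gamma}/(c'(1-\gamma))$. By Dini's theorem, the losses decrease to zero uniformly in $\alpha$. The trajectories therefore converge uniformly, and $\widetilde{\mathbf W}$ is continuous.

Now put $f_\ell(\alpha)=\widetilde W_\ell(\alpha)\cdots\widetilde W_1(\alpha)v_\alpha$. Since $\Theta_\pi=\Theta_0$, the limits at $0$ and $\pi$ coincide. Since $v_\pi=-v_0$, we have $f_\ell(\pi)=-f_\ell(0)$. Every unit vector $z$ is thus orthogonal to $f_\ell(\alpha)$ for some $\alpha$.

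The matrix $D_\ell$ is fixed by the initialization and does not depend on $\alpha$. Lemma 2.3 therefore gives $|z^\top D_\ell z|\le\delta$ for every unit $z$. Hence $\|D_\ell\|\le\delta$ and $\Delta\le H\delta$. ∎

*Proof of Theorem 4.1.* The argument has two parts.

- For some target, the product must pass through zero before training ends.
- At that moment all layers are small, and they can only grow slowly.

Fix a $\delta$-efficient initialization, and let $T$ be its training time. The open sets $\{\Theta:L_\Theta(\mathbf W(t))<\eta L_\Theta(\mathbf 0)\}$ increase with $t$ and cover $\mathbb S$. Hence $T<\infty$. Writing $P(t,\Theta)$ for the product along the flow, we have
$$\|(P(T,\Theta)-\Theta)\Sigma^{1/2}\|_F\le\sqrt\eta\,\|\Theta\Sigma^{1/2}\|_F\qquad\text{for all }\Theta\in\mathbb S. \tag{4.4}$$
In particular, the segment from $P(T,\Theta)$ to $\Theta$ avoids zero.

Suppose that $P$ had no zero on $[0,T]\times\mathbb S$. The flow, followed by these segments, would be a homotopy in $\mathbb R^{d_y\times k}\setminus\{0\}$ from the constant map $P(0,\cdot)$ to the inclusion of $\mathbb S$. Normalizing would contract the sphere, which is impossible. Thus $P(t_0,\Theta)=0$ for some $t_0\le T$ and $\Theta\in\mathbb S$.

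Fix this target and put $r(t)=\max_\ell\|W_\ell(t)\|$. Lemmas 2.2 and 4.2 give $r(t_0)\le\sqrt{2\Delta_\delta}$. On the other hand, (4.4) gives
$$r(T)^N\sqrt{\operatorname{tr}\Sigma}\ge\|P(T,\Theta)\Sigma^{1/2}\|_F\ge(1-\sqrt\eta)\sqrt{\lambda_k},$$
so $r(T)\ge r_\eta$. The zero network is stationary, and hence $r>0$ on $[t_0,T]$. This excludes $\delta=0$.

For $t\ge t_0$ we have $L_\Theta\le L_\Theta(\mathbf 0)\le\lambda_1/2$, so $\|R\|\le\lambda_1$ by (2.2). The function $r$ is locally Lipschitz, and (2.1) implies
$$\dot r\le\|R\|\,r^H\le\lambda_1r^H\quad\text{almost everywhere}. \tag{4.5}$$
Integration proves (4.1), and with it the lower bounds in (4.2).

For the upper bounds, apply Theorem 3.1 with $\varepsilon=(\delta/H)^{1/4}$ if $q=1$, and with $\varepsilon=(\delta/(qH))^{1/2}$ if $q\ge2$. ∎

**Remark 4.3.** The theorem concerns the worst case over labels. It applies to each realization of a random initialization, but the difficult labels may depend on that realization. It makes no claim about weight decay, normalized flows or large discrete steps.

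## 5 Optimal initialization for scalar labels

For $d_y=1$, we refine Theorem 4.1 in two directions.

### 5.1 Dependence on the graph shift operator

The convergence rate in [1] is governed by the smallest non-zero singular value $\sigma_k$, whereas (4.1) involves $\sigma_1$. The next theorem shows that $\sigma_1$ determines the optimal time.

**Theorem 5.1.** *Let $d_y=1$ and $H\ge2$. There are $c_H,C_H>0$, depending only on $H$, such that for all $\delta>0$ small enough in terms of $H,\Sigma,\eta$,*
$$c_H\frac m{\sigma_1^2}\,\delta^{-(H-1)/4}\le T^*_\eta(\delta)\le C_H\frac m{\sigma_1^2}\,\delta^{-(H-1)/4}.$$
*For such $\delta$, every $\delta$-efficient initialization with $P=0$ has training time at least $c_H\,m\,\sigma_k^{-2}\,\delta^{-(H-1)/4}$.*

*Proof.* The first lower bound follows from (4.1). If $P=0$ initially, take $t_0=0$ and $\Theta=e_k^\top$ in the preceding proof. Then $\|R\|\le\lambda_k+\lambda_1r^N\le2\lambda_k$ as long as $r^N\le\lambda_k/\lambda_1$. Integrating the first inequality of (4.5) until $r$ reaches $\min\{r_\eta,(\lambda_k/\lambda_1)^{1/N}\}$ proves the last assertion.

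For the upper bound, use one unit per hidden layer. Put $\kappa=\lambda_1/\lambda_k$ and start from
$$W_1=\varepsilon\kappa e_1^\top,\qquad W_2=\dots=W_N=\varepsilon\sqrt{1+\kappa^2}.$$
Write $w=W_1$. By conservation, all other layers equal $y=(\varepsilon^2+|w|^2)^{1/2}$. Thus
$$P=y^Hw,\qquad\dot w=y^HR,\qquad-\dot L_\Theta\ge2\lambda_ky^{2H}L_\Theta. \tag{5.1}$$
It follows that $P\to\Theta$. The weights converge because $w\mapsto y^Hw$ is a homeomorphism. By Step 4 in the proof of Theorem 3.1, the initialization is $H\varepsilon^4$-efficient for small $\varepsilon$.

Put $g=\Theta\Sigma$ and $\omega=w/\varepsilon$, and change time by $d\nu=\varepsilon^{-1}y^Hdt$. Then
$$\frac{d\omega}{d\nu}=g-\varepsilon^N(1+|\omega|^2)^{H/2}\omega\Sigma,\qquad\frac{dt}{d\nu}=\varepsilon^{1-H}(1+|\omega|^2)^{-H/2}.$$
For fixed $M$, we have $\omega(\nu)\to\kappa e_1^\top+\nu g$ as $\varepsilon\to0$, uniformly in $\nu\in[0,M]$ and $\Theta\in\mathbb S$.

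Let $\beta$ be the angle between $g$ and $e_1^\top$. Since $|g\Sigma^{-1}|=1$, we have $|g|^{-2}\le\lambda_1^{-2}(1+\kappa^2\sin^2\beta)$. As $H\ge2$,
$$\int_{\mathbb R}\frac{d\nu}{(1+|\kappa e_1^\top+\nu g|^2)^{H/2}}\le\frac{\pi}{|g|\sqrt{1+\kappa^2\sin^2\beta}}\le\frac\pi{\lambda_1}.$$
The time needed to reach $\nu=M$ is therefore at most $(\pi/\lambda_1+o(1))\varepsilon^{1-H}$.

To bound the remaining time, consider
$$\phi=L_\Theta(\mathbf 0)-L_\Theta=\langle g,P\rangle-\tfrac12|P\Sigma^{1/2}|^2\le\lambda_1y^N.$$
The constants below are independent of $M,\varepsilon,\Theta$. For large $M$ and then small $\varepsilon$, the limit above gives $\phi\ge c(\varepsilon M)^N$ at $\nu=M$. From then on, while $L_\Theta>\eta L_\Theta(\mathbf 0)$, (5.1) gives
$$\dot\phi\ge\eta\lambda_k^2y^{2H}\ge c'\phi^{2H/N}.$$
Since $2H/N-1=(H-1)/N>0$, this phase lasts at most $C(\varepsilon M)^{1-H}$. Letting $\varepsilon\to0$ and then $M\to\infty$ yields $\limsup\varepsilon^{H-1}T_\eta\le\pi/\lambda_1$. It remains to take $\varepsilon=(\delta/H)^{1/4}$. ∎

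**Remark 5.2.** Some target must drive the product through zero, but the initialization can arrange for it to lie along the strongest feature. The gain can be large. If $S$ is symmetric, $X=I$ and all nodes are labeled, then $\sigma_1^2/\sigma_k^2$ is the $2H$-th power of the condition number of $S$ on its range.

### 5.2 Exact optimum for features of rank one

When also $k=1$, the only normalized targets are $\pm1$. In this case the initialization of Section 3 is exactly optimal, and additional width does not help.

**Theorem 5.3.** *Let $d_y=k=1$, $H\ge1$ and $\delta>0$. Let $0<a_\delta<1<b_\delta$ solve $a_\delta b_\delta^H=1$ and $a_\delta^2+Hb_\delta^2=N+\delta$, and put $\varepsilon^2=b_\delta^2-a_\delta^2$. For arbitrary hidden dimensions, $\mathbf W^\varepsilon$ is $\delta$-efficient and*
$$T^*_\eta(\delta)=T_\eta(\mathbf W^\varepsilon)=\frac1{\lambda_1}\int_0^{s^{-1}(1-\sqrt\eta)}\frac{da}{b(a)^H\,(1-s(a))}. \tag{5.2}$$

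The proof rests on a sharp bound for the gradient of $P$ in terms of the energy. For $p>0$ and $E\ge Np^{2/N}$, there are unique $0<a\le b$ with $ab^H=p$ and $a^2+Hb^2=E$. Define
$$\Gamma(p,E)=b^{2H}+Ha^2b^{2H-2}=p^2(a^{-2}+Hb^{-2}).$$
This is $|\nabla P|^2$ at the scalar weights $(a,b,\dots,b)$. Substituting $a=pb^{-H}$ and differentiating in $b$ gives $\partial_E\Gamma=b^{2H-2}$. Thus $\Gamma$ is increasing and locally Lipschitz in $E$.

**Lemma 5.4.** *Every network with scalar product $P>0$ satisfies $|\nabla P|^2\le\Gamma(P,\mathcal E(\mathbf W))$.*

*Proof.* We first reduce the problem to $N$ positive numbers. Put $f_\ell=W_\ell\cdots W_1$ and $h_\ell=(W_N\cdots W_{\ell+1})^\top$, with $f_0=h_N=1$. Define
$$c_\ell=\frac P{|h_\ell||f_\ell|}\in(0,1],\qquad\mu_\ell=\frac P{|h_\ell||f_{\ell-1}|}.$$
Then $c_0=c_N=1$ and $|\nabla P|^2=P^2\sum_\ell\mu_\ell^{-2}$.

Write $W_\ell$ in orthonormal bases whose first vectors point along $f_{\ell-1}$ and $h_\ell$. Its first column has norm $\mu_\ell/c_\ell$, its first row has norm $\mu_\ell/c_{\ell-1}$, and their common entry is $\mu_\ell$. Hence
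$$\|W_\ell\|_F^2\ge\mu_\ell^2\big(c_\ell^{-2}+c_{\ell-1}^{-2}-1\big).$$
Let $J$ be the lower bidiagonal $N\times N$ matrix with
$$J_{\ell\ell}=\mu_\ell/c_{\ell-1},\qquad J_{\ell+1,\ell}=-\mu_\ell\sqrt{1-c_\ell^2}\,/c_\ell.$$
Then $\|J\|_F^2\le\mathcal E(\mathbf W)$ and $\det J=\prod_\ell|h_{\ell-1}|/|h_\ell|=P$. The system $Jx=y$ reads
$$\mu_1x_1=y_1,\qquad\mu_{\ell+1}x_{\ell+1}=\sqrt{1-c_\ell^2}\,\mu_\ell x_\ell+c_\ell y_{\ell+1}.$$
By induction, $\mu_\ell x_\ell$ is a linear form of norm one in $y_1,\dots,y_\ell$. Therefore $\|J^{-1}\|_F^2=\sum\mu_\ell^{-2}$, and the squared singular values $\zeta_i$ of $J$ satisfy
$$\prod_i\zeta_i=P^2,\qquad\sum_i\zeta_i\le\mathcal E(\mathbf W),\qquad P^2\sum_i\zeta_i^{-1}=|\nabla P|^2.$$

Choose $0<a\le b$ with $ab^H=P$ and $a^2+Hb^2=\sum\zeta_i$. By monotonicity of $\Gamma$, it suffices to show $\sum\zeta_i^{-1}\le a^{-2}+Hb^{-2}$. This scalar inequality is an instance of the equal variable method [17], and we include a proof.

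If $a=b$, all $\zeta_i$ are equal by AM–GM. Suppose $a<b$. The function $x+H(P^2/x)^{1/H}$ is strictly decreasing on $(0,P^{2/N}]$. By AM–GM, its value at each $\zeta_i$ is at most its value at $a^2$. Thus $\zeta_i\ge a^2$. Define
$$\chi(x)=\int_{a^2}^x\Big(1-\frac z{z_0}\Big)\Big(1-\frac z{b^2}\Big)\frac{dz}{z^2}.$$
The value $\chi(b^2)$ is negative for $z_0=a^2$ and positive for $z_0=b^2$. Choose $z_0$ in between so that it vanishes. The signs of the integrand then show that $\chi\ge0$ on $[a^2,\infty)$.

Finally, $\chi(x)+1/x$ is a linear combination of $1$, $x$ and $\log x$. The lists $(\zeta_i)$ and $(a^2,b^2,\dots,b^2)$ have equal sums and products. Hence
$$0\le\sum_i\chi(\zeta_i)-\chi(a^2)-H\chi(b^2)=a^{-2}+Hb^{-2}-\sum_i\zeta_i^{-1},$$
as required. ∎

*Proof of Theorem 5.3.* For the target $1$, the flow from $\mathbf W^\varepsilon$ has weights $(a,b(a),\dots,b(a))$, where $\dot a=\lambda_1b(a)^H(1-s(a))$. Its limiting energy is $N+\delta$, and its training time is the integral in (5.2). The target $-1$ is symmetric.

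Consider any $\delta$-efficient initialization. After changing the sign of $W_1$ if necessary, its product is non-positive. For the target $1$,
$$\dot P=\lambda_1(1-P)|\nabla P|^2,\qquad\dot{\mathcal E}=2N\lambda_1(1-P)P.$$
The trajectory is not stationary, so $\dot P>0$ at all times and $P$ increases to $1$.

Let $E(p)$ be the energy when $P=p\in(0,1)$, and let $\bar E(p)$ be the same quantity for $\mathbf W^\varepsilon$. By Lemma 5.4,
$$E'\ge\frac{2Np}{\Gamma(p,E)},\qquad\bar E'=\frac{2Np}{\Gamma(p,\bar E)},\qquad E(1^-)\le\bar E(1^-).$$
On any interval $[p_1,1)$ with $p_1>0$, these relations give $(E-\bar E)'\ge-C|E-\bar E|$. If $E(p_1)>\bar E(p_1)$, Grönwall's inequality would imply $E(1^-)>\bar E(1^-)$. Thus $E\le\bar E$ on $(0,1)$.

Consequently $|\nabla P|^2\le\Gamma(p,\bar E(p))$. At every value $p\in(0,1)$, the product moves no faster than it does from $\mathbf W^\varepsilon$. It therefore needs at least the time (5.2) to go from $0$ to $1-\sqrt\eta$. ∎

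**Remark 5.5.** For fixed $\delta$ and $\eta$, the quantity $\lambda_1T^*_\eta(\delta)$ grows exponentially in $H$. To see this, put $\rho=e^{-1-\delta}$ and $a_0=(1-\sqrt\eta)\sqrt\rho$. The energy identity in Step 4 of the proof of Theorem 3.1 gives $a_\delta^2\ge\rho$, and hence $b_\delta^2\le\rho^{-1/H}$. Since $s(a)/a$ is increasing, $s(a_0)\le1-\sqrt\eta$. Thus (5.2) yields
$$\lambda_1T^*_\eta(\delta)\ge a_0\big(\rho^{-1/H}-\rho+a_0^2\big)^{-H/2},$$
and the expression in parentheses tends to a number below one. Under a fixed bound on the excess energy, gradient flow therefore shows the exponential slowdown of [10] at every width and from every initialization.

## 6 Conclusion

A linear GNN initialized without its labels cannot reach minimal energy under gradient flow for all labels. We determined the order of the time needed to come within $\delta$ of that energy. A rescaled zero-layer initialization attains this order on every graph, so the speed and energy guarantees of [1] cannot be combined with a better dependence on $\delta$. For scalar labels we also found the optimal dependence on the graph, and for features of rank one the exact optimum. The sharp dependence on the graph for several outputs remains open.
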